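# The Minimax Number of Global Epochs for Federated Learning over Lossy Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of federated learning (FL) over a wireless network is governed by the number $G_\epsilon$ of global epochs needed to reach loss gap $\epsilon$. Wan et al. bounded $G_\epsilon$ by three terms of order $1/\epsilon$ for smooth Polyak–Łojasiewicz losses with gradient diversity $\lambda$. We determine the minimax value of $G_\epsilon$ for every $\lambda\ge2$, up to universal constants and without their bounded-gradient assumption. The result is tight simultaneously in the condition number, diversity, participation, packet loss, local computation, noise and accuracy. Non-i.i.d. data costs a term proportional to $\sqrt\lambda\log(1/\epsilon)$, which does not multiply the noise term. For exact gradients we also treat $\lambda$ close to $1$. There, even unlimited local training saves only a factor of order $\log\frac1{\lambda-1}$, and federated averaging attains this factor. The lower bounds hold for all randomized algorithms and client schedules.

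**Index Terms:** Federated learning, convergence analysis, minimax complexity, packet loss, variance reduction.

## I. Introduction

Federated learning lets many devices train one model while their data stay local [2]. Over a wireless network, only a few devices can upload in each global epoch, and some uploads are lost. The operator must therefore divide resources between more uploads and more local computation.

Wan et al. [1] based this decision on a convergence bound. Suppose $K$ clients are scheduled per epoch, each takes $E_l$ local steps, and the loss rate is $\gamma$. Their main theorem gives, for federated averaging (FedAvg), the epoch count

$$
\frac{4\kappa^2\bar G^2\lambda}{\epsilon}\left[\frac{\lambda-1}{2DK(1-\gamma)}+\frac{(\lambda-1)E_l}{2C_1\phi_0}+\frac{f_0}{4E_l}\right]. \tag{1}
$$

Here $\kappa$ is the condition number, $D$ is the average data size, $\bar G^2$ bounds the gradients, and $C_1,\phi_0,f_0$ describe the noise and the initialization. An upper bound cannot show which of its terms are forced by the network. This paper identifies those terms.

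### A. Related works

FedAvg under gradient diversity and the Polyak–Łojasiewicz (PL) condition was analyzed in [3], and [1] added packet loss. Partial participation under other heterogeneity and noise conditions was studied in [4], [5]. The standard analysis of minibatch SGD [6], [7] gives, in our setting, a heterogeneity term of order $\kappa\lambda\log(1/\epsilon)/(K(1-\gamma))$, which is linear in $\lambda$.

Recursive variance reduction [8], [9] minimizes a PL sum of $N$ functions with $O((N+\kappa\sqrt N)\log(1/\epsilon))$ gradients. It uses exact component gradients or, in its online form, smooth samples that can be evaluated at two points. Our clients offer neither. We build on nested estimators [10], their binary-tree form [11], and the sample allocation of multilevel Monte Carlo [12].

Lower bounds for nonconvex problems rest on chains with hidden directions [13] and on oracles that reveal them rarely [14]. For PL losses, [15] proved the deterministic bound $\Omega(\kappa\log(1/\epsilon))$, and [16] treated finite sums. Two recent results are closest to ours. Peng, Tang and Jia [17] proved the tight bound $\Omega(N+\kappa\sqrt N\log(1/\epsilon))$ for $\kappa\ge\sqrt N$, with individually smooth components and exact gradients. They list noisy oracles as an open direction. Ou and Wang [18] proved $\Omega(\kappa\log(1/\epsilon)+\kappa\sigma^2/(\mu\epsilon))$ for a single noisy oracle. Both count sequential oracle calls and do not consider gradient diversity. Our basic chain uses the same ingredients as [17]: a bounded radial map, flat gates and geometric weights.

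Lower bounds on communication rounds are known for homogeneous convex problems [19], and for nonconvex stationarity with zero-respecting algorithms [20].

### B. Contributions

1. We give a training rule whose heterogeneity term is proportional to $\sqrt\lambda$, independently of $N$, and whose noise term is optimal (Theorem 1). Each scheduled client uploads one vector per epoch, as in FedAvg.
2. We prove a matching lower bound for all $\lambda\ge2$ and all $E_l$ (Theorem 2). To our knowledge, the minimax epoch count in this model was not previously known.
3. For exact gradients, we show that the gain from local training is logarithmic in $1/(\lambda-1)$ (Theorem 3). The lower bound uses a new construction that leads each client into a private region where its loss is unrepresentative.
4. We derive choices of $K$ and $E_l$ that minimize the training cost up to a constant factor (Theorem 4).

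## II. System Model and Problem Formulation

### A. Federated learning process

There are $N$ clients with losses $f_j$ and weights $q_j>0$ summing to one. The global loss is $f=\sum_jq_jf_j$. Its infimum is $f^*$, and $f(0)-f^*\le\Delta$. A global epoch has three steps.

1. The server selects $K$ clients and sends them messages. A client selected twice acts as two independent copies.
2. Each selected client evaluates at most $E_l$ stochastic gradients $\tilde g_j$ at adaptively chosen points, and prepares an upload.
3. Each upload is lost with probability $\gamma<1$, independently of everything else.

As in [1], clients keep no state between epochs. The selections, messages, query points and final output $\hat w$ are otherwise arbitrary and may be randomized.

| Notation | Definition |
|---|---|
| $\bar K=K(1-\gamma)$ | Expected number of delivered uploads per epoch |
| $\kappa=L/\mu\ge1$ | Condition number |
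| $\bar\lambda=\min\{\lambda,\kappa^2\}$ | Effective diversity |
| $\ell=\log(\Delta/\epsilon)$ | Logarithmic accuracy |
| $\lesssim,\ \gtrsim,\ \asymp,\ O(\cdot)$ | Relations up to universal constants |

### B. Problem formulation

Let $G_\epsilon$ be the least $G$ with the following property. For every $N$, all weights and every dimension, some algorithm with $G$ epochs achieves $\mathbb E f(\hat w)-f^*\le\epsilon$ on all instances satisfying Assumptions 1–4 below.

We use the training cost of [1],

$$
G_\epsilon\,(KC_{u,0}+E_lC_{n,0}+T_d), \tag{2}
$$

where $C_{u,0},C_{n,0}>0$ are the unit costs of uploading and computing, and $T_d\ge0$ is the broadcast cost.

## III. FL Convergence Analysis

### A. Preparations

**Assumption 1.** Each $\nabla f_j$ is $L$-Lipschitz.

**Assumption 2.** For all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$.

**Assumption 3.** For all $w$, $\sum_jq_j\|\nabla f_j(w)\|^2\le\lambda\|\nabla f(w)\|^2$.

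**Assumption 4.** Each stochastic gradient uses fresh randomness, $\mathbb E\tilde g_j(w)=\nabla f_j(w)$, and

$$
\sum_jq_j\,\mathbb E\|\tilde g_j(w)-\nabla f_j(w)\|^2\le\frac{C_2\|\nabla f(w)\|^2+\sigma^2}{D}.
$$

**Remark 1.** The proof of (1) uses Assumptions 1–3. It also bounds the variance of client $j$ by $(C_1\|\nabla f_j\|^2+\sigma^2)l_j/D$, where $\sum_jq_jl_j=1$. This implies Assumption 4 with $C_2=C_1\lambda\max_jl_j$, which is $C_1\lambda$ for equal data sizes. We do not need the gradient bound $\bar G^2$.

### B. Results on $G_\epsilon$

**Theorem 1.** Let $E_l\ge2$ and $0<\epsilon\le\Delta/2$. The training rule of Section III-C gives

$$
G_\epsilon\lesssim\kappa\left[1+\frac{\sqrt{\bar\lambda}}{\bar K}+\frac{C_2}{DE_l\bar K}\right]\log\frac\Delta\epsilon+\frac{\kappa\sigma^2}{\mu DE_l\bar K\epsilon}. \tag{3}
$$

The proof is in Appendix B.

All three terms of (1) are proportional to $1/\epsilon$, and one grows with $E_l$. In (3), only additive noise produces a $1/\epsilon$ term, and no term grows with $E_l$. The proof of (1) also discards a fourth term as small. Restored, that term is

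$$
\frac{2\kappa\lambda\bar G^2}{\mu DE_l\bar K\epsilon}.
$$

Since $\lambda\bar G^2\ge\sigma^2$ in [1], it alone dominates the $1/\epsilon$ term of (3).

For the converse, define

$$
M=\min\left\{E_l,\ 1+\log_+\frac1{\lambda-1}\right\},
$$

where $\log_+=\max\{\log,0\}$ and $M=E_l$ if $\lambda=1$.

**Theorem 2.** There is a universal $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $0<\epsilon\le\Delta/3000$ and every $\lambda\ge1$,

$$
G_\epsilon\gtrsim\kappa\left[\frac1M\left(1+\frac{\sqrt{\bar\lambda}}{\bar K}\right)+\frac{C_2}{DE_l\bar K}\right]\log\frac\Delta\epsilon+\frac{\kappa\sigma^2}{\mu DE_l\bar K\epsilon}. \tag{4}
$$

In particular, for $\lambda\ge2$ and $E_l\ge2$, the right side of (3) is the order of $G_\epsilon$.

The proof is in Appendices C and D.

**Theorem 3.** Under the conditions of Theorem 2, let $C_2=\sigma=0$, $E_l\ge2$ and $M\le\kappa$. Then, for every $\lambda\ge1$,

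$$
G_\epsilon\asymp\frac\kappa M\left(1+\frac{\sqrt{\bar\lambda}}{\bar K}\right)\log\frac\Delta\epsilon.
$$

If $\lambda\le1+1/400$, FedAvg with $\asymp M$ local steps attains this order.

The proof is in Appendix E.

Minimizing (1) suggests a local epoch length proportional to $(\lambda-1)^{-1/2}$. Theorem 3 shows that, in the worst case under Assumption 3, exact local steps stop helping after order $\log\frac1{\lambda-1}$.

**Remark 2.** For $\lambda<2$ with noise, (3) and (4) can differ by a factor of up to $M$, and we do not close this gap. The lower bounds allow large dimension and large $N$. The lower bound on the $C_2$ term uses the averaged form of Assumption 4. All the other hard instances also satisfy the per-client variance condition of [1].

### C. The training rule

A *request* $\mathrm{Req}(x,y;b)$ runs over consecutive epochs. In each, the server samples $K$ clients independently from $\{q_j\}$ and broadcasts $x$ and $y$. Each client averages $\lfloor E_l/2\rfloor$ stochastic gradients at each point, and uploads the average at $x$ minus the average at $y$. The request ends with the epoch in which the $b$-th upload arrives. It returns the mean of the first $b$ delivered uploads. The request $\mathrm{Req}(x;b)$ is the same with a single point.

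Set

$$
h=\lfloor\log_2\sqrt{\bar\lambda}\rfloor,\qquad n=\lceil4\kappa\rceil+1,\qquad \nu_1=\frac{3C_2}{DE_l},\qquad \nu_0=\frac{3\sigma^2}{DE_l}.
$$

A *stage* with input $w_0$ and target $\epsilon'$ uses the batch sizes

$$
b_{k,t}=\left\lceil400\left[2^{(3k+h)/2}+2^{k/2}\Big(\nu_1+\frac{\nu_0}{\mu\epsilon'}\Big)+\mathbf 1_{\{t<2^{k+1}\}}\,\nu_12^{(k+h)/2}\right]\right\rceil. \tag{5}
$$

It performs the following steps for $t=0,\dots,n-1$ and returns $w_n$.

1. For $k=h,h-1,\dots,0$, if $2^k$ divides $t$:
   - Set the anchor $z_k=w_0$ if $t=0$. Otherwise draw $z_k$ uniformly from $w_{t-2^k+1},\dots,w_t$.
   - Set $u_k=\mathrm{Req}(z_h;b_{h,t})$ if $k=h$, and $u_k=\mathrm{Req}(z_k,z_{k+1};b_{k,t})$ if $k<h$.
2. Set $v_t=\sum_{k=0}^hu_k$ and $w_{t+1}=w_t-v_t/(2L)$.

Training starts at $0$ and runs stages with targets $\Delta/2,\Delta/4,\dots$, under a deadline fixed in Appendix B.

The cost of heterogeneity is concentrated at the top level and the cost of noise at the bottom level, so the two costs add. Random anchors prevent one unusually large gradient from degrading many later steps.

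## IV. Design Principle for FL

Consider a population large enough that it does not restrict $K$. Put

$$
A=\frac{\sqrt{\bar\lambda}}{1-\gamma},\qquad V=\frac{C_2+\sigma^2/(\mu\epsilon\ell)}{D(1-\gamma)}.
$$

**Theorem 4.** Under the conditions of Theorem 2, let $\lambda\ge2$. The minimum of (2) over $K\ge1$ and $E_l\ge2$ has order

$$
\kappa\ell\left(T_d+C_{n,0}+AC_{u,0}+\sqrt{VC_{u,0}C_{n,0}}\right).
$$

This order is attained by

$$
K^*=\left\lceil\max\left\{A,\sqrt{VC_{n,0}/C_{u,0}}\right\}\right\rceil,\qquad E_l^*=\max\{2,\lceil V/K^*\rceil\}.
$$

The proof is in Appendix F.

The square root of the cost ratio agrees with the bandwidth rule of [1]. The floor $A$ is the participation needed to offset non-i.i.d. data. In this regime, local computation is useful only for averaging out noise.

## V. Conclusion

We determined the minimax number of global epochs for FL with partial participation and packet loss when $\lambda\ge2$. For exact gradients we extended the result to nearly i.i.d. data. Heterogeneity costs $\sqrt{\bar\lambda}$ uploads per gradient step, noise adds a separate cost, and the further gain from local training is logarithmic in $1/(\lambda-1)$. The exact order for noisy, nearly i.i.d. clients remains open.

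## Appendix A: Preparations

Write $\Gamma(w)=(\sum_jq_j\|\nabla f_j(w)\|^2)^{1/2}$.

**Lemma 1.** The function $\Gamma$ is $L$-Lipschitz, and $\Gamma^2\le\bar\lambda\|\nabla f\|^2$.

*Proof.* The first claim follows from Minkowski's inequality. For the second we use the gradient-flow argument of [6]. Along the flow from $w$, while $f>f^*$,

$$
\tfrac{d}{dt}\sqrt{f-f^*}\le-\sqrt{\mu/2}\,\|\nabla f\|.
$$

The flow therefore has length at most $\sqrt{2(f(w)-f^*)/\mu}\le\|\nabla f(w)\|/\mu$, and it converges to a minimizer. By Assumption 3, $\Gamma$ vanishes there. Hence $\Gamma(w)\le\kappa\|\nabla f(w)\|$. ∎

Losses are independent of the uploads, so the $b$ uploads used by a request are conditionally i.i.d. The two kinds of request are thus unbiased for $\nabla f(x)-\nabla f(y)$ and $\nabla f(x)$. Since $\lfloor E_l/2\rfloor\ge E_l/3$, their conditional variances are at most

$$
\frac{L^2\|x-y\|^2+\nu_1(\|\nabla f(x)\|^2+\|\nabla f(y)\|^2)+2\nu_0}{b}
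\quad\text{and}\quad
\frac{\Gamma(x)^2+\nu_1\|\nabla f(x)\|^2+\nu_0}{b}. \tag{6}
$$

## Appendix B: Proof of Theorem 1

**Lemma 2.** In a stage, let $\delta_t=\mathbb Ef(w_t)-f^*$. If $\delta_0\le2\epsilon'$, then $\delta_n\le\epsilon'$.

*Proof.* Define

$$
X_t=\mathbb E\big(\|\nabla f(w_t)\|^2+\|v_t\|^2\big),\qquad Y=\mathbb E\|\nabla f(w_0)\|^2,\qquad W_{k,t}=\sum_{\substack{s\ge0\\t-2^{k+2}<s\le t}}X_s.
$$

*Estimation error.* Whenever level $k+1$ is refreshed, so is level $k$. Also $z_0=w_t$. The quantities estimated by $u_0,\dots,u_h$ therefore telescope to $\nabla f(w_t)$.

Let $\xi_k$ be the error of the $u_k$ in use at step $t$. Each error has mean zero given everything preceding its request, so the errors are orthogonal:

$$
\mathcal E_t:=\mathbb E\|v_t-\nabla f(w_t)\|^2=\sum_k\mathbb E\|\xi_k\|^2.
$$

The anchor $z_k$ in use at step $t$ has its index in $(t-2^{k+1},t]$. By Cauchy–Schwarz,

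$$
L^2\mathbb E\|z_k-z_{k+1}\|^2\le2^kW_{k,t}\quad(k<h),\qquad 2L^2\mathbb E\|z_h-w_t\|^2\le2^hW_{h,t}.
$$

Lemma 1 and $\bar\lambda<4^{h+1}$ then give $\mathbb E\Gamma(z_h)^2\le8\cdot4^hX_t+2^hW_{h,t}$.

For $t\ge2^k$, the anchor $z_k$ was drawn uniformly from $2^k$ iterates. Hence $\mathbb E\|\nabla f(z_k)\|^2$, and also $\mathbb E\|\nabla f(z_{k+1})\|^2$ when $k<h$, is at most

$$
2^{-k}W_{k,t}+\mathbf 1_{\{t<2^{k+1}\}}Y.
$$

The request in use at level $k$ was made at step $2^k\lfloor t/2^k\rfloor$, and its batch size equals $b_{k,t}$. By (6),

$$
b_{k,t}\mathbb E\|\xi_k\|^2\le(2^k+2\nu_12^{-k})W_{k,t}+2\nu_1Y\mathbf 1_{\{t<2^{k+1}\}}+2\nu_0+8\cdot4^hX_t\mathbf 1_{\{k=h\}}.
$$

Using (5) and $\sum_{k\ge0}2^{-k/2}<4$, we obtain

$$
400\,\mathcal E_t\le\sum_k\frac{2^{(k-h)/2}+2\cdot2^{-k/2}}{2^k}W_{k,t}+8X_t+2Y\sum_k\frac{\mathbf 1_{\{t<2^{k+1}\}}}{2^{(k+h)/2}}+8\mu\epsilon'.
$$

Put $\varrho=1-1/(4\kappa)$ and $S=\sum_{t<n}\varrho^{-t}X_t$. Since $2^{h+2}\le4\kappa$ and $\varrho^{-4\kappa}\le4$, we have $\sum_{t<n}\varrho^{-t}W_{k,t}\le16\cdot2^kS$. Consequently,

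$$
400\sum_{t<n}\varrho^{-t}\mathcal E_t\le200S+64Y+8\mu\epsilon'\sum_{t<n}\varrho^{-t}. \tag{7}
$$

*Descent.* Smoothness gives

$$
f(w_{t+1})\le f(w_t)-\frac{\|\nabla f(w_t)\|^2}{4L}-\frac{\|v_t\|^2}{8L}+\frac{\|v_t-\nabla f(w_t)\|^2}{4L}.
$$

Applying Assumption 2 to half of the gradient term yields

$$
\delta_{t+1}\le\varrho\delta_t-\frac{X_t}{8L}+\frac{\mathcal E_t}{4L}.
$$

Multiply by $\varrho^{-t}$, sum over $t<n$, and insert (7). The terms in $S$ cancel. Since $Y\le2L\delta_0$ and $\varrho^{n-1}\sum_{t<n}\varrho^{-t}\le4\kappa$,

$$
\delta_n\le1.08\,\varrho^{n-1}\delta_0+\frac{\epsilon'}{50}\le\frac{2.16}{e}\epsilon'+\frac{\epsilon'}{50}\le\epsilon'.\qquad∎
$$

Run $J=\lceil\log_2(2\Delta/\epsilon)\rceil$ stages. By Lemma 2, the final expected gap is at most $\epsilon/2$.

In one stage, level $k$ makes at most $2n/2^k$ requests. At most two of them involve the last term of (5). A stage thus makes at most $4n$ requests and uses

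$$
O\!\left(n\Big(2^h+\nu_1+\frac{\nu_0}{\mu\epsilon'}\Big)+\nu_12^h\right)
$$

uploads. The total numbers $Q$ of requests and $U$ of uploads are deterministic. Since $2^h\le\kappa$,

$$
Q\lesssim\kappa\ell,\qquad 400J\le U\lesssim\kappa\big(\sqrt{\bar\lambda}+\nu_1\big)\ell+\frac{\kappa\nu_0}{\mu\epsilon}.
$$

Let each request inspect its upload slots in order until it has enough deliveries. The total number $Z$ of inspected slots is the waiting time for $U$ successes of probability $1-\gamma$. Training takes at most $Q+Z/K$ epochs. The Chernoff bound gives

$$
\Pr\big(Z>\lceil2U/(1-\gamma)\rceil\big)\le e^{-U/4}\le\frac{\epsilon}{2\Delta}.
$$

Set the deadline to $Q+\lceil3U/\bar K\rceil$ epochs, and output $0$ if it is missed. This adds at most $\epsilon/2$ to the expected gap and proves (3). ∎

## Appendix C: Lemmas for the Lower Bound

### A. A PL chain

Fix integers $\tau\ge2$ and $T,d\ge1$. Put $\theta=1-1/\tau$ and $a_i^2=\theta^{i-1}$. Let $e_1,\dots,e_T\in\mathbb R^d$ be unit vectors, and define

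$$
\rho(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad P(y)=(\|y\|-1)_+^2.
$$

For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, write $y_i=x_i/a_i$, $\rho_i=\rho(y_i)$, $r_0=0$, and

$$
r_i=\|2\rho_i-e_i\|^2=1-4\langle e_i,\rho_i\rangle+4\|\rho_i\|^2\in[0,9).
$$

Since $4s^2-2s\ge-1/4$ for all real $s$,

$$
\langle e_i,\rho_i\rangle<\tfrac12\|\rho_i\|+\tfrac1{16}\quad\Longrightarrow\quad r_i>\tfrac12. \tag{8}
$$

Fix a smooth nonincreasing gate $\Psi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Define

$$
F(x)=\sum_{i=1}^Ta_i^2\big[P(y_i)+10-\Psi(r_{i-1})(10-r_i)\big],
$$

$$
R_i[z](x)=4a_i^2\,\Psi(r_{i-1})\,(1-\Psi(r_i))\,\langle z,\rho_i\rangle.
$$

We call the $i$-th summand of $F$ *link $i$*. Set

$$
\alpha_i=\Psi(r_{i-1})+\theta|\Psi'(r_i)|(10-r_{i+1}),
$$

omitting the second term for $i=T$. Then $0\le\alpha_i\lesssim1$. We write $\nabla_i$ for the gradient in $x_i$.

**Lemma 3.**

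(a) $F$ is $O(1)$-smooth, $F\ge\sum_ia_i^2r_i$, $\min F=0$, and $F(0)\le10\tau$.

(b) $\|\nabla_iF\|^2\gtrsim a_i^2(P(y_i)+\alpha_i^2r_i)$, and $F\lesssim\tau\|\nabla F\|^2$.

(c) If all $\|z_i\|\le B$, then $R=\sum_iR_i[z_i]$ is $O(B)$-smooth and $\|\nabla R\|\lesssim B\|\nabla F\|$. Also $\|\nabla R_i[z]\|\lesssim\|z\|$.

(d) Where $r_i>1/2$, adding $R_i[e_i-z]$ to $F$ replaces $r_i$ in link $i$ by $1-4\langle z,\rho_i\rangle+4\|\rho_i\|^2$.

*Proof.* (a) The map $\rho$ and its first two derivatives are bounded independently of $d$, and $\nabla P$ is $2$-Lipschitz. Apart from $P$, the second derivative of link $i$ in a direction $x'$ is at most a constant times

$$
a_i^2\big(\|x_i'\|^2/a_i^2+\|x'_{i-1}\|^2/a_{i-1}^2\big)\le\|x_i'\|^2+\|x_{i-1}'\|^2
$$

in absolute value. Summing proves smoothness. Each bracket in $F$ lies between $r_i$ and $P(y_i)+10$. All brackets vanish at $y_i=e_i/\sqrt3$.

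(b) We have $\nabla_iF=a_i(\nabla P(y_i)+\alpha_i\nabla_{y_i}r_i)$ and $\nabla_{y_i}r_i=4D\rho(y_i)(2\rho_i-e_i)$. The Jacobian $D\rho(y)$ is symmetric, with eigenvalues in $[(1+\|y\|^2)^{-3/2},1]$, and maps $y$ to a positive multiple of $y$.

If $\|y_i\|\ge1$, then $\|2\rho_i\|>1$, so $\langle\nabla_{y_i}r_i,y_i\rangle\ge0$. The two terms of $\nabla_iF$ therefore always have nonnegative inner product, and

$$
\|\nabla_iF\|^2\ge a_i^2\big(4P(y_i)+\alpha_i^2\|\nabla_{y_i}r_i\|^2\big).
$$

For $\|y_i\|\le2$, we have $\|\nabla_{y_i}r_i\|^2\ge16r_i/125$. For $\|y_i\|>2$, we have $P(y_i)\ge1\gtrsim\alpha_i^2r_i$. This proves the first inequality.

Let $i_0$ be the first index with $r_{i_0}>1/4$. For $i<i_0$, or for all $i$ if there is no such index, $\alpha_i\ge1$ and link $i$ equals $a_i^2(P(y_i)+r_i)\lesssim\|\nabla_iF\|^2$. The remaining links sum to at most $\sum_ia_i^2P(y_i)+10\tau a_{i_0}^2$. Since $\alpha_{i_0}\ge1$, we have $a_{i_0}^2\lesssim\|\nabla_{i_0}F\|^2$. This proves the second inequality.

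(c) Smoothness follows as in (a). Direct differentiation gives

$$
\|\nabla_iR_i[z]\|\lesssim\|z\|a_i\Psi(r_{i-1})\mathbf 1_{\{r_i>1/4\}},\qquad
\|\nabla_{i-1}R_i[z]\|\lesssim\|z\|a_{i-1}|\Psi'(r_{i-1})|.
$$

Both are $O(\|z\|)$. Moreover $\alpha_i\ge\Psi(r_{i-1})$, $\alpha_{i-1}\ge|\Psi'(r_{i-1})|/2$, and $\Psi'(r)\ne0$ forces $r>1/4$. By (b), the two bounds are $O(\|z\|\|\nabla_iF\|)$ and $O(\|z\|\|\nabla_{i-1}F\|)$. Each block of $\nabla R$ receives at most two such terms.

(d) This follows from $\Psi(r_i)=0$. ∎

### B. From slow discovery to a lower bound

We will use random families $F_1,\dots,F_N$ with equal weights. Each $F_j$ will be $O(B)$-smooth, and their average $\bar F$ will satisfy

$$
F/2\le\bar F\le3F/2,\qquad\|\nabla\bar F\|\ge\|\nabla F\|/2. \tag{9}
$$

By Lemma 3 there is a universal $C_0$ such that each $F_j$ is $C_0B$-smooth and $\bar F\le C_0\tau\|\nabla\bar F\|^2$. Choose integers

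$$
\tau=\left\lfloor\frac{\kappa}{2C_0^2B}\right\rfloor\ge2,\qquad1\le J\le J_0:=\left\lfloor\log_4\frac{\Delta}{720\epsilon}\right\rfloor,\qquad T\ge\tau(J+1).
$$

Here $J_0\asymp\ell$, because $\epsilon\le\Delta/3000$. Rescale by

$$
f_j(w)=\Lambda F_j\big(w\sqrt{2C_0\tau\mu/\Lambda}\big),\qquad\Lambda=3\cdot4^{J+2}\epsilon/\tau. \tag{10}
$$

Assumptions 1 and 2 then hold, $f^*=0$, and $f(0)\le15\tau\Lambda\le\Delta$. Diversity is unchanged. Squared gradient norms are multiplied by $2C_0\tau\mu\Lambda$, which is $O(\mu\epsilon)$ when $J=1$. From here on we work in the unscaled variable $x$.

A client whose upload is lost has no effect on the run, so we delete its queries. A *simulation* runs the algorithm with substitute oracle answers and keeps a counter $k$ of links revealed to the server.

Each query, and the output, has a list of at most $2NT$ *hidden* unit vectors, each attached to a block. The point is *blind* if $|\langle\omega,\rho_i\rangle|<\eta$ for every hidden $\omega$ attached to block $i$, for all $i$. Here $\eta>0$ does not depend on $d$. The simulation has *speed* $\vartheta$ if the following hold.

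- **(S1)** Given what the party choosing the point has seen in the simulation, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d/N-1$.
- **(S2)** Blind queries receive the true answer. A blind output has $r_i>1/2$ for all $i>k$.
- **(S3)** After $G$ epochs, $\mathbb Ek\le\vartheta G$.

**Lemma 4.** Suppose that, for arbitrarily large $d$, the family (10) satisfies Assumptions 3 and 4 and admits a simulation of speed $\vartheta$. Then $G_\epsilon>\tau J/(4\vartheta)$.

*Proof.* Let $G\le\tau J/(4\vartheta)$. By (S1), Chebyshev's inequality and a union bound, the probability that some simulated query or the output is not blind is at most

$$
\frac{2NT(GKE_l+1)}{\eta^2(d/N-1)}.
$$

This is below $1/4$ for large $d$. Outside this event, (S2) and induction over the queries show that the true and simulated runs coincide.

By (S3) and Markov's inequality, $k\le\tau J$ with probability at least $3/4$. With probability at least $1/2$, the true output therefore has $r_i>1/2$ for all $i>\tau J$. Since $\theta^\tau\ge1/4$, its gap is then at least

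$$
\frac\Lambda4\sum_{i=\tau J+1}^{\tau(J+1)}a_i^2\ge\Lambda\tau4^{-J-2}=3\epsilon.
$$

The expected gap over the random family exceeds $\epsilon$. The same therefore holds for some fixed member. ∎

## Appendix D: Proof of Theorem 2

We apply Lemma 4 to three families.

### A. Gradient noise

This family uses the Bernoulli device of [14]. Take $N=B=1$ and $F_1=F$, with independent uniform $e_i$. Let $i(x)=1+\max\{i\ge0:r_i\le1/2\}$. With $\xi\sim\mathrm{Bernoulli}(p)$, the oracle returns

$$
\nabla F(x)+(1-\xi/p)\,\nabla R_{i}[e_{i}](x)\big|_{i=i(x)},
$$

with no correction if $i(x)=T+1$. It is unbiased. By Lemma 3(c), its variance is $\lesssim(1/p-1)\min\{1,\|\nabla F\|^2\}$.

In the simulation, a client knows $e_1,\dots,e_{k'}$, where $k'$ is $k$ plus the number of outcomes $\xi=1$ it has drawn in this epoch. The other $e_i$ are hidden, and $\eta=1/16$.

At a blind query, (8) gives $r_i>1/2$ for $i>k'$. The answer thus involves no direction beyond $e_{k'+1}$. If $\xi=1$, that direction is revealed. If $\xi=0$, there are two cases.

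- If $r_{k'}>1/2$, then $i(x)\le k'$ and the gate of link $k'+1$ is closed, so $e_{k'+1}$ does not appear.
- If $r_{k'}\le1/2$, then $i(x)=k'+1$, and $e_{k'+1}$ cancels by Lemma 3(d).

On blind queries the answer is therefore given by a formula in the revealed directions. The simulation uses that formula for all queries.

After the epoch, $k$ becomes the largest $k'$ among delivered clients, if there are any. Unrevealed directions have not influenced the simulation, so (S1) holds. The speed is at most $\bar KE_lp$. For $p=1$ it is at most $E_l\min\{1,\bar K\}$.

For a small universal $c>0$, each row below satisfies Assumption 4 after rescaling. The last column follows from Lemma 4.

| $1/p$ | $J$ | Order of the lower bound |
|---|---|---|
| $1+c\sigma^2/(D\mu\epsilon)$ | $1$ | $\kappa\sigma^2/(\mu DE_l\bar K\epsilon)$ |
| $1+cC_2/D$ | $J_0$ | $\kappa C_2\ell/(DE_l\bar K)$ |
| $1$ | $J_0$ | $\kappa\ell/(E_l\min\{1,\bar K\})$ |

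### B. Large diversity

As in [17], each direction is spread over all clients. Let $N$ be a multiple of $4$, and split $\mathbb R^d$ into $N$ orthogonal subspaces of equal dimension. Draw $u_{ij}$ independently and uniformly from the unit sphere of the $j$-th subspace. Set

$$
e_i=\frac1{\sqrt N}\sum_ju_{ij},\qquad F_j=F+\sum_iR_i\big[e_i-\sqrt Nu_{ij}\big].
$$

Gradients are exact. We have $\bar F=F$ and $\|e_i-\sqrt Nu_{ij}\|^2=N-1$. By Lemma 3(c), we may take $B=\sqrt N$, and the diversity is $O(N)$. If $\bar\lambda$ exceeds a universal constant, we can choose $N\asymp\bar\lambda$ so that the diversity is at most $\lambda$ and $\tau\ge2$.

In the simulation, the server knows all $u_{ij}$ with $i\le k$, and fewer than $N/4$ of the vectors $u_{k+1,j}$. A selected client $j$ also learns $u_{k+1,j}$. All other vectors are hidden, and $\eta=1/(16\sqrt N)$.

For $i>k$, the known part of $e_i$ has norm at most $1/2$. By (8), a blind point has $r_i>1/2$ for all $i>k$. By Lemma 3(d), $F_j$ agrees on the open set of blind points with a function of the vectors known to client $j$. The simulation returns the gradient of that function.

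After the epoch, the server learns $u_{k+1,j}$ for each delivered client. Once it holds at least $N/4$ of them, we reveal the whole link and increase $k$ by one. Each increase consumes at least $N/4$ deliveries, so the speed is $4\bar K/N$. Lemma 4 gives

$$
G_\epsilon\gtrsim\frac{\kappa}{\sqrt N}\cdot\frac{N\ell}{\bar K}\asymp\frac{\kappa\sqrt{\bar\lambda}\,\ell}{\bar K}. \tag{11}
$$

### C. Small diversity

For every $\lambda>1$ and every $E_l$, we prove with exact gradients that

$$
G_\epsilon\gtrsim\frac{\kappa\ell}{\big(1+\log_+\frac1{\lambda-1}\big)\min\{1,\bar K\}}. \tag{12}
$$

Each client will see the next direction with a small private error. Following that direction switches on an error twice as large in the next link. After $m$ links, the error blocks further progress. At any fixed point, almost all clients have only the smallest error switched on, so the diversity remains close to $1$.

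*Construction.* Fix $m\ge2$, let $m$ divide $T$, and group the links into consecutive periods of length $m$. Let $l(i)\in\{1,\dots,m\}$ be the position of $i$ in its period, and let $\bar\imath$ be the last index of that period. Put $\beta_i=2^{l(i)-m+1}$.

Independently for each $i$, draw a uniform orthonormal frame $(e_i,v_{i1},\dots,v_{iN})$ in $\mathbb R^d$. Fix a smooth, compactly supported $\varphi$ with $\varphi(t)=t$ on $[-2,2]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ for $t\le1/40$ and $1$ for $t\ge1/20$.

For $t\in\mathbb R^T$, define

$$
s_i=\begin{cases}1,&l(i)=1,\\1-(1-\chi(t_{i-1}))(1-\chi(t_i)),&l(i)>1,\end{cases}
$$

$$
\zeta_i=4\beta_i^2\,\varphi(t_i)\,s_i\,(1-\Psi(r_{\bar\imath})),\qquad\tilde r_i=r_i-\zeta_i.
$$

Let $\tilde\Psi_0=1$. Let $\tilde\Psi_i=\Psi(\tilde r_i)$ if $l(i)<m$, and $\tilde\Psi_i=\Psi(r_i)$ if $l(i)=m$. Set

$$
H(x,t)=\sum_ia_i^2\big[P(y_i)+10-\tilde\Psi_{i-1}(10-\tilde r_i)\big],
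$$

$$
F_j(x)=H(x,t^j(x)),\qquad t_i^j(x)=\langle v_{ij},\rho_i\rangle/\beta_i.
$$

Note that $H(x,0)=F(x)$.

*Smoothness.* In the variables $y$, the first two derivatives of $t_i^j$ are $O(1/\beta_i)$. Within a period, $\beta_i=2\beta_{i-1}\le2$. Thus $\zeta_i$, evaluated at $t=t^j$, is bounded, and in any direction $y'$ it satisfies

$$
|D\zeta_i[y']|^2+|D^2\zeta_i[y',y']|\lesssim\|y_i'\|^2+\|y_{i-1}'\|^2+\beta_i^2\|y'_{\bar\imath}\|^2.
$$

Apart from $P$, the second derivative of the $i$-th summand of $F_j$ is therefore bounded by a constant times

$$
a_i^2\big(\|y'_i\|^2+\|y'_{i-1}\|^2+\|y'_{i-2}\|^2+\beta_i^2\|y'_{\bar\imath}\|^2\big).
$$

Since $\theta\ge1/2$, the sum of $a_i^2\beta_i^2$ over a period is at most $8a_{\bar\imath}^2$. Substituting $y_i'=x_i'/a_i$ shows that $F_j$ is $O(1)$-smooth, uniformly in $m$. We take $B=1$.

*Diversity.* If $r_{\bar\imath}\le1/4$ in every period, then $F_j(x)=F(x)$ and $\nabla F_j(x)=\nabla F(x)$. Otherwise Lemma 3 gives $F(x)\ge a_T^2/4$ and $\|\nabla F(x)\|\gtrsim a_T$. Consider this second case.

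Expanding at $t=0$ gives

$$
|F_j-F|\le C_*\|t^j\|,\qquad\Big\|\nabla F_j-\nabla F-\sum_i\partial_{t_i}H(x,0)\nabla t_i^j\Big\|\le C_*\|t^j\|,
$$

where $C_*$ depends only on $m,\tau,T$. Indeed, apart from the $P$ terms, $H$ is a function of $(r_1,\dots,r_T,t)$ with bounded derivatives, and $\|\nabla r_i\|\lesssim1/a_i$.

Bessel's inequality gives $\frac1N\sum_j\|t^j\|^2\le T/(N\beta_1^2)$. By taking $N$ large, we make both remainders arbitrarily small in mean square, relative to $F$ and $\|\nabla F\|$ respectively. This holds uniformly in $x$, $d$ and the frames.

For $l(i)>1$, we have $\partial_{t_i}H(x,0)=0$. For $l(i)=1$, this derivative equals $-4\beta_1^2(1-\Psi(r_{\bar\imath}))a_i^2\alpha_i$. The vector $\nabla t_i^j$ lies in block $i$ and has norm at most $1/(\beta_ia_i)$. The squared norm of the first-order sum is thus at most

$$
16\beta_1^2\sum_{i:\ l(i)=1,\ r_{\bar\imath}>1/4}a_i^2\alpha_i^2.
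$$

Consider one term of this sum. If $r_i>1/4$, Lemma 3(b) gives $a_i^2\alpha_i^2\lesssim\|\nabla_iF\|^2$. Otherwise some $i'\in(i,\bar\imath]$ has $r_{i'-1}\le1/4<r_{i'}$, and then $\|\nabla_{i'}F\|^2\gtrsim a_{i'}^2\ge2^{-m}a_i^2$. The periods are disjoint and $\beta_1^2=4^{2-m}$. For large $N$ we conclude that

$$
\frac1N\sum_j\|\nabla F_j-\nabla F\|^2\le C\,2^{-m}\|\nabla F\|^2,\qquad|\bar F-F|\le F/2,
$$

with $C$ universal.

Choose the least $m\ge2$ with $4C2^{-m}\le\min\{1,\lambda-1\}$. Then (9) holds, the diversity is at most $1+4C2^{-m}\le\lambda$, and $m\lesssim1+\log_+\frac1{\lambda-1}$.

*Simulation.* The counter $k$ is a multiple of $m$, and the frames of links $i\le k$ are revealed. For each $i$ in the current period $k<i\le k+m$, a selected client $j$ is also told

$$
z_i=e_i+\beta_iv_{ij}.
$$

Its hidden vectors are $\omega_i=(v_{ij}-\beta_ie_i)/\sqrt{1+\beta_i^2}$ in the current period, and $e_i,v_{ij}$ in later periods. Given $z_i$, the vector $\omega_i$ is uniform on the unit sphere of $z_i^\perp$.

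Take $\eta=\beta_1/100$, consider a blind point, and write $t_i=t_i^j$.

In later periods, $r_i\ge1-4\eta$ and $|\zeta_i|\le8\eta$, so all $\tilde\Psi_i$ vanish. At $i=k+m$, we have $\beta_i=2$ and $e_i=(z_i-2\sqrt5\,\omega_i)/5$. Hence $\langle e_i,\rho_i\rangle\le\|\rho_i\|/\sqrt5+\eta$, and (8) gives $\Psi(r_{k+m})=0$.

In the current period,

$$
t_i=\frac{\langle z_i,\rho_i\rangle}{1+\beta_i^2}+\frac{\langle\omega_i,\rho_i\rangle}{\beta_i\sqrt{1+\beta_i^2}},
$$

so $|t_i|<2$. It follows that

$$
\tilde r_i=1-4\langle e_i+s_i\beta_iv_{ij},\rho_i\rangle+4\|\rho_i\|^2.
$$

Let $\hat r_i=1-4\langle z_i,\rho_i\rangle+4\|\rho_i\|^2$, which the client can compute. Then $\tilde r_{k+1}=\hat r_{k+1}$. For $k<i<k+m$, we have $\beta_i\le1$ and $\langle e_i,\rho_i\rangle\le t_i+\sqrt2/100$. There are two cases.

- If $t_i\le1/20$, then $\langle e_i+s\beta_iv_{ij},\rho_i\rangle<1/8$ for all $s\in[0,1]$. Hence $\Psi(\tilde r_i)=\Psi(\hat r_i)=0$.
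- If $t_i>1/20$, then $s_i=s_{i+1}=1$. Hence $\tilde r_i=\hat r_i$ and $\tilde r_{i+1}=\hat r_{i+1}$.

On the open set of blind points, $F_j$ is therefore unchanged if we replace $\tilde r_i$ by $\hat r_i$ in the current period and set $\tilde\Psi_i=0$ for $i\ge k+m$. The resulting function depends only on the revealed frames and the $z_i$. The simulation returns its gradient.

After any epoch with a delivery, we reveal all frames of the current period and increase $k$ by $m$. The unrevealed frames remain independent of the server's view, so (S1) holds. The hidden vectors of the output are the $e_i$ with $i>k$. The speed is $m\min\{1,\bar K\}$, and Lemma 4 gives (12).

### D. Combining the bounds

The last row of the table and (12) give

$$
G_\epsilon\gtrsim\frac{\kappa\ell}{M}\Big(1+\frac1{\bar K}\Big).
$$

This is the first term of (4) when $\bar\lambda$ is below a universal constant. For larger $\bar\lambda$, we combine it with (11). The first two rows of the table give the remaining terms. The maximum of these finitely many bounds is comparable to their sum. ∎

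## Appendix E: Proof of Theorem 3

The lower bound is Theorem 2. Put $\delta=\lambda-1$. If $\delta>1/400$, then $M\lesssim1$ and Theorem 1 gives the upper bound. Otherwise let

$$
m=\left\lfloor\min\left\{M,\ \log_2\frac1{10\sqrt\delta}\right\}\right\rfloor.
$$

Then $m\asymp M$ and $1\le m\le\min\{E_l,\kappa\}$.

Run FedAvg with clients sampled independently from $\{q_j\}$ and $m$ local steps of size $1/L$. The server averages the delivered models, and keeps its model if none arrives.

Fix an epoch starting at $x_0$. Let $w_k^j$ be the local iterates, and let $x_k$ be the iterates of gradient descent on $f$ with the same step. Define

$$
d_k=\Big(\sum_jq_j\|w_k^j-x_k\|^2\Big)^{1/2},\qquad g=\max_{k<m}\|\nabla f(x_k)\|.
$$

Assumption 3 says that $\sum_jq_j\|\nabla f_j-\nabla f\|^2\le\delta\|\nabla f\|^2$. Applying it at $x_k$, together with Assumption 1, gives $d_{k+1}\le2d_k+\sqrt\delta\,g/L$. Hence $d_m\le2^m\sqrt\delta\,g/L\le g/(10L)$.

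Condition on at least one delivery. The new model $w^+$ satisfies $\mathbb E\|w^+-x_m\|^2\le d_m^2$. Also $\|\nabla f(x_m)\|\le2g$ and $g^2/(2L)\le f(x_0)-f(x_m)$. Smoothness now gives

$$
\mathbb Ef(w^+)\le f(x_m)+2gd_m+\frac L2d_m^2\le f(x_m)+\frac{g^2}{4L}\le\frac{f(x_0)+f(x_m)}2.
$$

By Assumption 2 and $m\le\kappa$,

$$
f(x_m)-f^*\le\Big(1-\frac1\kappa\Big)^m(f(x_0)-f^*)\le\Big(1-\frac m{2\kappa}\Big)(f(x_0)-f^*).
$$

A delivery occurs with probability $1-\gamma^K\ge\min\{1,\bar K\}/2$. Each epoch thus multiplies the expected gap by at most $1-m\min\{1,\bar K\}/(8\kappa)$, which gives the claimed count. ∎

## Appendix F: Proof of Theorem 4

By Theorems 1 and 2, the cost (2) has order $\kappa\ell\,\Pi$, where

$$
\Pi=\Big(1+\frac AK+\frac V{KE_l}\Big)(KC_{u,0}+E_lC_{n,0}+T_d).
$$

Expanding and applying the arithmetic–geometric mean inequality gives

$$
\Pi\ge T_d+C_{n,0}+AC_{u,0}+KC_{u,0}+\frac{VC_{n,0}}K\ge T_d+C_{n,0}+AC_{u,0}+2\sqrt{VC_{u,0}C_{n,0}}.
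$$

At $(K^*,E_l^*)$, the first factor of $\Pi$ is at most $3$. Since $A\ge1$,

$$
K^*C_{u,0}\le2AC_{u,0}+\sqrt{VC_{u,0}C_{n,0}},\qquad E_l^*C_{n,0}\le2C_{n,0}+\sqrt{VC_{u,0}C_{n,0}}.
$$

The two bounds on $\Pi$ therefore agree up to a constant. ∎
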